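# A Self-Optimizing Scheme for a Load Balancing Problem with Ergodic Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A central scheduler must assign each arriving job to one of $K$ first-come-first-served processors with unlimited waiting room. It sees only arrival and completion times and knows nothing about their law. We give a single scheme that competes with all scheduling policies, including those that know the law and use the whole observed history.

Suppose that the arrivals are stationary and ergodic, and that the service times are i.i.d., independent of the arrivals and of finite variance. The arrival process then has a critical capacity, equal to the arrival rate in the renewal case. If the total service rate is above it, the average delay of the scheme converges almost surely to the least value attainable by any policy. If it is below, every policy has infinite average delay.

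When arrivals and services are only jointly stationary and ergodic, the scheme matches any mean delay that an informed policy can secure from every initial backlog. This requires that service times have bounded conditional second moments, and that random splitting in proportion to the service rates have finite mean workload with some margin. We show that the last condition cannot be omitted and that no rate of convergence holds over this wider class. The results are asymptotic, and no practical efficiency is claimed.

## 1. Introduction

Simha and Kurose [23] asked how a scheduler should divide a stream of jobs among $K$ processors when the arrival and service distributions are unknown, so that even the stable allocations must be found by measurement. They restricted the scheduler to probabilistic policies, which send each job to processor $i$ with a fixed probability $x_i$. To adjust these probabilities they introduced *sampling-controlled iteration*, in which the measurement periods grow until the bias of the estimates disappears. They proved convergence to the best probabilistic policy under assumptions on the derivative estimators, one of which they could not verify for any known estimator. Changing environments were left for future work.

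A scheduler that can take these measurements also knows which jobs are still in the system. It could react to queue lengths and elapsed service times, and to whatever the past reveals about coming bursts or slowdowns. The best such policy has no known general description, even for two unequal exponential servers [25]. We ask whether its delay can be attained without a model.

Our main result is that it can. Suppose the service times are i.i.d. with finite variance and independent of the arrivals. Then one scheme is optimal among all policies for every stationary ergodic arrival process, except possibly at one critical value of the total service rate (Theorem 2). This covers every system of the kind studied in [23] whose arrival rate is below its total service rate. We need no mixing rate, Markov structure or known stable policy, and the system need never empty.

Under a moment condition and a finite-delay condition, an upper bound of the same kind holds with arbitrary ergodic dependence among arrivals and services (Theorem 1). This includes loads and processor speeds that change with a hidden finite Markov environment. Without the finite-delay condition, every scheduler fails on some input that an informed scheduler handles with bounded delay (Theorem 3).

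Section 2 defines the problem and Section 3 reviews earlier approaches. Section 4 presents the scheme and the two convergence theorems. Section 5 gives examples and the negative result, and Section 6 concludes. The theorems are proved in the appendix.

## 2. Problem Definition

There are $K\ge 2$ processors, each serving its own queue in order of arrival.

- *Input.* Job $n$ arrives at time $T_n$, where $T_1=0$ and $T_{n+1}=T_n+A_n$. It requires time $S_{n,i}$ if it is sent to processor $i$. Put $S_n=(S_{n,1},\dots,S_{n,K})$. The sequence $(A_n,S_n)_{n\in\mathbb Z}$ is nonnegative, stationary and ergodic, and the means $1/\lambda=EA_n$ and $1/\mu_i=ES_{n,i}$ are positive and finite. We write
$$\mu=\sum_i\mu_i,\qquad p_i=\mu_i/\mu,\qquad \bar S_n=\sum_iS_{n,i}.$$
Only jobs $n\ge1$ enter the system.

- *Queues.* Let $u_n$ be the processor chosen for job $n$, and $V_{n,i}$ the work at processor $i$ just before that choice. Then
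$$V_{n+1,i}=\big(V_{n,i}+1\{u_n=i\}S_{n,i}-A_n\big)^+ . \tag{1}$$
Put $V_n=\max_iV_{n,i}$. The delay of job $n$ is $W_n=V_{n,u_n}+S_{n,u_n}$. A job $k<n$ is *present* at $T_n$ if $T_k+W_k>T_n$. The system has *backlog* $M$ if $V_{1,i}=M$ for all $i$. Unless stated otherwise, it starts empty.

- *Policies.* A policy makes $u_n$ a Borel function of an independent random seed, the interarrival times $(A_k)_{k<n}$, and the completion times of earlier jobs that are no longer present. The service time of a completed job can be computed from these data. An *informed* policy is one designed with knowledge of the input law, the backlog and the horizon. The scheme of Section 4 knows only $K$ and uses no data from before $T_1$.

- *Probabilistic routing.* Let $(U_n)_{n\in\mathbb Z}$ be i.i.d. uniform on $[0,1]$ and independent of the input. To route job $n$ by a probability vector $X$, cut $[0,1]$ into consecutive intervals of lengths $x_1,\dots,x_K$ and choose the one containing $U_n$.

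- *Performance metric.* We measure the delay actually incurred, $\bar W_N=N^{-1}\sum_{n\le N}W_n$, including that of jobs used for learning.

Let $J_N(M)$ be the infimum of $E\sum_{n\le N}W_n$ over all informed policies with backlog $M$, and define
$$D^*=\sup_{M\in\mathbb N}\ \liminf_{N\to\infty}\frac{J_N(M)}{N}. \tag{2}$$
Thus $D^*$ is the best mean delay that can be secured whatever the backlog. Under the hypotheses of Theorem 2(a), the backlog will turn out to be irrelevant. We seek one policy, the same for all inputs, such that
$$\limsup_{N\to\infty}\bar W_N\le D^*\quad a.s. \tag{P}$$

## 3. Approaches to Policy Optimization

### 3.1 Optimization within a class of policies

The sampling-controlled method of [23] was developed further in [11,20], and stochastic approximation for a single queue was analyzed in [9,15]. For load balancing, Choudhury et al. [8] bound the regret against the best probabilistic policy when arrivals are Bernoulli and services are geometric. Van Kempen et al. [25] learn the shortest-expected-delay rule for two exponential servers. These results are more quantitative than ours, but their targets are not in general optimal among all policies.

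### 3.2 Approaches based on Markov models

The closest results on unrestricted optimality with infinite buffers are those of Liu, Xie and Modiano [16] and Adler and Subramanian [1]. In [16], a controller learns on a bounded set of states and uses a known stabilizing policy outside it. The queue lengths must form a controlled Markov chain with bounded jumps, and the optimal truncated policies must satisfy a drift condition. In [1], a Bayesian regret bound is proved for parametric Markov models under uniform ergodicity assumptions. We take from [16] the idea of falling back on a stable policy when congestion is high.

### 3.3 Universal schemes

For ergodic data and decisions that do not affect a state, Algoet [2] identified the pathwise optimal loss. Györfi, Lugosi and Morvai [13] attain it in binary prediction by combining countably many experts. Losses with finite memory and finite-order Markov environments are treated in [17] and [12]. Ryabko and Hutter [22] obtain self-optimizing policies for countable classes of environments in which mistakes can be repaired. Neely [18] allows arbitrary traffic, but optimizes a time-average penalty subject to queue bounds rather than the delay itself.

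We use three ideas from this literature: countable families of experts [13], long trials of each expert [3,10], and the martingale lower bound of [2]. The idea of steering a system toward a simulated reference trajectory appears in [26].

These methods do not settle (P), because delay is unbounded and a queue can remember a decision indefinitely. Two further arguments are needed.

1. An arbitrary informed policy must be interrupted, and control passed to a stable policy, at negligible cost. We assume no drift condition on it. Lemma 5 finds a suitable interruption level from its mean delay alone.
2. A policy must be rejoined from a worse state, although it may keep some processor permanently busy and may rely on timely observations. Lemma 7 does this for independent service times.

## 4. A Sampling-Controlled Scheme

Jobs are routed in one of two ways. A *default* job is routed by the current estimate of $p=(p_1,\dots,p_K)$. A *steered* job is routed by a table.

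**Tables.** Code the observations of a policy as real numbers: the interarrival times and, for each earlier job, its completion time, or $-1$ if it is still present. A *table of horizon $m$* is a deterministic policy for jobs $1,\dots,m$ with the following property. For some integer $k$, it ignores $A_l$ for $l\le -k$, and it sees every other observation only after capping it at $k$ and rounding it down to a multiple of $2^{-k}$. There are countably many tables.

**Rules.** A *rule* consists of positive integers $M,H,m,B$ with $m<B$, an offset $\phi\in\{0,\dots,B-1\}$, and a table of horizon $m$. Its *blocks* are the sets of jobs $\{s,\dots,s+B-1\}$ with $s\equiv\phi \pmod B$.

In each block the rule maintains a *model system*. The model has backlog $M$ at time $T_s$ and receives the steered jobs of the block, with their real processors and service times. Job $n$, for $s\le n<s+m$, is steered if all earlier jobs of the block were steered and three tests are passed at time $T_n$:

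(a) Either $T_n<T_s+M$, or all real jobs with index below $s$ were completed by time $T_s+M$.

(b) No job with index below $n-H$ is present in the model.

(c) No job with index below $n-2H$ is present in the real system.

A steered job is routed by applying the table to the observations of the model, with job $s$ as the first job and $T_s$ as the time origin. Interarrival times from before $T_1$ are read as zero, which affects only finitely many blocks. All other jobs are default jobs.

Test (a) makes the model observable. Before $T_s+M$ no model job has completed. Afterwards, each steered job completes in the real system no later than in the model, so its service time is known when it is needed.

List all rules, with repetitions allowed, so that the $r$th rule has $H\le r$.

**The iteration.** Stage $j=1,2,\dots$ consists of $j+1$ consecutive *epochs* of $j$ jobs each. We use the following notation:

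$N_j$ - the number of jobs in the first $j$ stages, so that $N_j\sim j^3/3$.

$r_j$ - the number of rules available in stage $j$, namely $\lceil j^{1/10}\rceil+1$.

$X^{(j)}$ - the vector used for default jobs in stage $j$.

$Z_{j,i}$ - the sum of $(j+1)1\{u_n=i\}S_{n,i}/x_i^{(j)}$ over the calibration epoch of stage $j$, chosen in step (ii) below.

Stage $j$ proceeds as follows.

(i) Let $J<j$ be the largest integer such that all calibration jobs of stages $1,\dots,J$ have completed. Set
$$\frac1{\hat\mu_i}=\frac1{N_J}\sum_{k\le J}Z_{k,i},\qquad x_i^{(j)}=\Big(1-\frac1{r_j}\Big)\frac{\hat\mu_i}{\sum_l\hat\mu_l}+\frac1{Kr_j}.$$
If this is undefined, take $X^{(j)}$ uniform.

(ii) Choose one epoch uniformly at random as the *calibration epoch*. All its jobs are default jobs.

(iii) For each of the other $j$ epochs, select one of the first $r_j$ rules by the bandit algorithm Exp3.P [4], restarted in each stage with confidence parameter $(j+1)^{-2}$. Apply the rule to those of its blocks that lie wholly within the epoch. The remaining jobs are default jobs.

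(iv) At the arrival time $T_e$ of the first job after such an epoch, report the loss
$$\frac1{jr_j^2}\sum_{n\in\text{epoch}}\min\{W_n,\ T_e-T_n,\ r_j^2\}. \tag{3}$$
This number lies in $[0,1]$ and is known at time $T_e$.

Sampling control has the same purpose here as in [23]. The loss in one epoch is a biased measure of a rule, because it depends on the queues left by earlier rules. The epochs grow much faster than the congestion that those rules are allowed to create, and so the bias vanishes.

**Dependent input:**

$A1$. There is a constant $\sigma$ such that $E[S_{n,i}^2\mid\mathcal G_n]\le\sigma^2$ for all $i$, where $\mathcal G_n$ is generated by $(A_k,S_k)_{k<n}$.

$A2$. There is $\delta>0$ such that, for all $i$,
$$E\sup_{k\le0}\sum_{l=k}^{-1}\big(1\{U_l\le p_i+\delta\}S_{l,i}+\delta-A_l\big)<\infty .$$

With $\delta=0$, the supremum is the stationary workload of processor $i$ under the probabilistic policy $p$. So $A2$ asks that this workload keep a finite mean after a small increase in traffic and a small overhead per arrival. The scheme knows neither $\sigma$ nor $\delta$.

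THEOREM 1: Under $A1$ and $A2$, $D^*$ is finite and the scheme satisfies
$$\limsup_{N\to\infty}\bar W_N\le D^*\quad a.s.$$

PROOF: In the appendix.

**Independent service times:**

$A3$. The vectors $S_n$ are i.i.d., have finite variances, and are independent of the arrival process.

Let
$$q(c)=\sup_{k\le0}\sum_{l=k}^{-1}\Big(\frac1c-A_l\Big)$$
be the stationary waiting time at a single server with constant service time $1/c$. The *critical capacity* of the arrival process is
$$\mu_c=\inf\{c>0:\ Eq(c)<\infty\}\in[\lambda,\infty].$$

THEOREM 2: Assume $A3$.

(a) If $\mu>\mu_c$, then $D^*$ is finite, every policy satisfies $\liminf_N\bar W_N\ge D^*$ almost surely, and the scheme satisfies
$$\lim_{N\to\infty}\bar W_N=D^*\quad a.s.$$

(b) If $\mu<\mu_c$, then $\bar W_N\to\infty$ almost surely under every policy.

PROOF: In the appendix.

We add three remarks. First, the competing policies in Theorem 2 may start empty. By Fatou's lemma, they cannot improve on $D^*$ in expected average delay either. Second, Theorem 1 is only an upper bound. With dependent services we claim no pathwise lower bound; under partial information, pathwise optimal policies can fail to exist even in simpler problems [24]. Third, Theorem 2 says nothing about the case $\mu=\mu_c$.

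## 5. Examples and Discussion

### 5.1 Renewal Arrivals

In the model of [23], $A3$ holds and the $A_n$ are i.i.d. If $c>\lambda$, then for large $a$ the bounded variables $1/c-\min(A_l,a)$ have negative mean. Hence $Eq(c)<\infty$, by Fact 1 in the appendix, and $\mu_c=\lambda$. The scheme is therefore optimal among all policies whenever $\lambda<\mu$. In particular, it does at least as well as the best probabilistic policy, without derivative estimators or a feasible starting point.

### 5.2 Changing Environments

Suppose a hidden, stationary, irreducible finite Markov chain determines the law of $(A_n,S_n)$, and that these pairs are independent given the chain. Suppose also that the service times have finite variances and that $\lambda<\mu$. The system may be overloaded in some states of the chain.

Then $A1$ is immediate. For $A2$, truncate $A_l$ at a high level and take $\delta$ small, so that the summands have negative mean. Poisson's equation for the chain expresses their partial sums as a negative linear term, a martingale with bounded conditional variances, and a bounded remainder. Fact 1 now gives $A2$. By Theorem 1, the scheme attains the benchmark (2) for schedulers that know the chain and track it optimally.

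### 5.3 Limits on What Can Be Learned

THEOREM 3: Let $K=2$, and fix any policy, to be used for all inputs.

(a) There is a stationary ergodic input with bounded interarrival and service times, $\lambda<\min(\mu_1,\mu_2)$ and $D^*=1/2$, on which the policy has $\limsup_N\bar W_N=\infty$ almost surely.

(b) For every positive sequence $\epsilon_N\to0$, there is an input satisfying $A1$ and $A2$ on which the policy has $E\bar W_N\ge D^*+\epsilon_N$ for infinitely many $N$.

PROOF: In the appendix.

By (a), assumption $A2$ cannot be replaced by $\lambda<\mu$ and $D^*<\infty$. By (b), no scheme can add a uniform rate to Theorem 1. Both examples have dependent service times, so they do not exclude rates under stronger assumptions.

## 6. Conclusions

With i.i.d. service times of finite variance, independent of an ergodic arrival process, ignorance of the model costs nothing in long-run delay, except possibly at the critical capacity. For dependent input the corresponding upper bound holds under $A1$ and $A2$, and it can fail without $A2$.

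The scheme searches an enumeration of tables and should be expected to converge very slowly. We have not simulated it. It would be useful to find smaller families of rules that retain optimality for natural classes of input. The case $\mu=\mu_c$ remains open, since our proof uses spare capacity to drain an interrupted policy. Systems with several schedulers, proposed in [23], are also not covered.

## Appendix

We use the ergodic theorem [5] and the martingale strong law [19]. The latter says that if $\Delta_j$ are martingale differences, $a_j\uparrow\infty$ and $\sum E\Delta_j^2/a_j^2<\infty$, then $a_j^{-1}\sum_{k\le j}\Delta_k\to0$ almost surely. We also need three known facts.

FACT 1 (Kingman's argument [14]): Let $(\xi_l)$ be a stationary martingale difference sequence with finite variance, and let $\gamma>0$. Then $\sup_{k\le0}\sum_{l=k}^{-1}(\xi_l-\gamma)$ has finite mean.

Indeed, let $\rho_1=0$ and $\rho_{n+1}=(\rho_n+\xi_n-\gamma)^+$. Then $E\rho_{n+1}^2\le E\rho_n^2-2\gamma E\rho_n+E\xi_n^2+\gamma^2$, so the averages of $E\rho_n$ are bounded. By stationarity, $E\rho_n$ increases to the mean in question.

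FACT 2 (workload identity, as in [6]): Suppose only jobs $1,\dots,N$ arrive. With backlog $M$, the work $V_i(t)$ at processor $i$ satisfies
$$2\int_0^\infty V_i(t)\,dt=M^2+\sum_{n\le N:\,u_n=i}\big(2V_{n,i}S_{n,i}+S_{n,i}^2\big).$$
The left side is the total decrease of $V_i(t)^2$, and the right side is its initial value plus its jumps.

FACT 3 ([4]; [7, Section 3.2]): Run Exp3.P for $j$ rounds with $r\ge2$ arms, losses in $[0,1]$ and confidence parameter $\eta$. The loss vector in a round may be any function of the earlier selections. With probability at least $1-\eta$, the total loss incurred exceeds the smallest coordinate of the sum of the loss vectors by at most an absolute constant times $\sqrt{jr\log(r/\eta)}$.

### A.1 Dependent input

Assume $A1$ and $A2$. Let $I_i$ be the $i$th routing interval of $p$, widened by $\delta/2$ at each end. Call job $n$ *safe* if $U_n\in I_{u_n}$. Every job routed by a vector sufficiently close to $p$ is safe. Put $b=\sigma+\delta$ and
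$$Q_n=\sup_{k\le n}\big(\delta(n-k)-(T_n-T_k)\big).$$

LEMMA 1: There is a stationary ergodic integrable sequence $Y_n\ge Q_n\ge0$, depending only on the input and on $(U_l)$, with the following properties. If $s\le n$ and jobs $s,\dots,n-1$ are safe, then
$$V_n+\bar S_n\le Y_n+\big(V_s-\delta(n-s)\big)^+. \tag{4}$$
If, in addition, the system started empty and no job with index below $s-G$ is present at $T_s$, then
$$V_n+\bar S_n\le Y_n+\big(bG-\delta(n-s)/2\big)^+. \tag{5}$$

PROOF: Let $\xi_{l,i}=S_{l,i}-E[S_{l,i}\mid\mathcal G_l]$ and define
$$Y'_n=\max_i\sup_{k\le n}\sum_{l=k}^{n-1}\big(1\{U_l\in I_i\}S_{l,i}+\delta-A_l\big),$$
$$Y''_n=\max_i\sup_{k\le n}\Big(\Big|\sum_{l=k}^{n-1}\xi_{l,i}\Big|-\frac{\delta(n-k)}4\Big).$$
The first is integrable by $A2$, since $I_i$ has length $p_i+\delta$. The second is integrable by Fact 1. Set $Y_n=Y'_n+2Y''_n+\bar S_n$, and note that $Y'_n\ge Q_n$.

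Iterating (1) gives $V_n\le Y'_n+(V_s-\delta(n-s))^+$, which implies (4). Under the additional hypothesis,
$$V_{s,i}\le\sum_{l=s-G}^{s-1}S_{l,i}\le\sigma G+\sum_{l=s-G}^{n-1}\xi_{l,i}-\sum_{l=s}^{n-1}\xi_{l,i}\le bG+2Y''_n+\frac{\delta(n-s)}2 .$$
Substituting this in the previous bound gives (5). □

Since $W_n\le V_n+\bar S_n$, both inequalities also bound the delay. We call their last terms *corrections*, and sum them using
$$\sum_{t\ge0}(x-\delta t/2)^+\le x+x^2/\delta. \tag{6}$$

LEMMA 2: Fix a backlog, a deterministic policy and a horizon $m$. Under any input law, stationary or not, there are tables whose $m$ decisions all agree with those of the policy with probability arbitrarily close to one.

PROOF: The finite partitions used to define tables increase with $k$ and generate the Borel sets of the observation space. So each decision function can be approximated in probability, under the law of its observations when the policy is used, by a function that is constant on the cells of such a partition. Until their first disagreement, the policy and the table receive the same observations. A union bound over the $m$ decisions completes the proof. □

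LEMMA 3: Under the scheme, $X^{(j)}\to p$ almost surely.

PROOF: Given the input and the randomization of all earlier stages, $Z_{j,i}$ has mean $\sum_{n\in\text{stage }j}S_{n,i}$. Also,
$$EZ_{j,i}^2\le(j+1)^2K^2r_j^2j^2\sigma^2,$$
so $\sum_jEZ_{j,i}^2/N_j^2<\infty$. The martingale strong law and the ergodic theorem give $N_J^{-1}\sum_{j\le J}Z_{j,i}\to1/\mu_i$. Every job completes in finite time and $T_n\to\infty$, so the index $J$ in step (i) tends to infinity. □

We next bound the cost of a block by a stationary quantity. Fix a rule and a number $h>0$. Run its table in the model for all the jobs $s,\dots,s+m-1$, ignoring the tests, and let $C_s$ be their total delay in the model. Let $\mathcal E_s$ be the event that:

1. $Y_s\le M$;
2. $Y_{s-H}\le T_s-T_{s-H}$;
3. test (b) holds for $s\le n<s+m$;
4. every model workload just before job $s+m$ is at most $h$.

With $c_1=7b+9b^2/\delta$, define
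$$F_s=C_s+\sum_{n=s+m}^{s+B-1}Y_n+h+\frac{h^2}{\delta}+1_{\mathcal E_s^c}\Big(\sum_{n=s}^{s+m-1}Y_n+c_1H^2\Big). \tag{7}$$
The sequence $(F_s)$ is stationary and ergodic, and does not depend on the real queues.

Call the block starting at $s$ *clean* if its default jobs are safe and the inequality $V_n+\bar S_n\le Y_n$ holds for $n=s-H$, for $n=s$ and, when no job of the block is steered, for all $n$ in the block.

LEMMA 4: The total real delay in a clean block is at most $F_s$.

PROOF: Suppose first that $\mathcal E_s$ occurs. Then $V_s\le M$, so test (a) always holds and the real workloads are bounded by those of the model. Also $V_{s-H}\le T_s-T_{s-H}$, so all jobs with index below $s-H$ have left by $T_s$.

We check test (c) at job $n$. A job of the block that is present in the real system is present in the model, so by (b) its index is at least $n-H$. A job from before the block can be present only if $T_n<T_s+M$. In that case job $s$ has not completed in the model, so (b) gives $n\le s+H$. The older job then has index at least $s-H\ge n-2H$.

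Hence all $m$ jobs are steered, at total cost at most $C_s$, and $V_{s+m}\le h$. Inequalities (4) and (6) bound the remaining jobs as required.

Now suppose that $\mathcal E_s$ fails. If no job is steered, then $W_n\le Y_n$ throughout the block and we are done. Otherwise there are two cases.

- If $V_s\le M$, the steered jobs cost at most $C_s$.
- If $V_s>M$, test (a) forces every steered job to arrive before $T_s+M$, and (b) then limits their number to $H+1$. By (c) and (5), applied with $s=n$, each has $W_n\le Y_n+2bH$.

In both cases, test (c) at the last steered job shows that the default jobs after it satisfy (5) with $G=2H+1\le3H$. By (6), all the corrections total at most
$$2bH(H+1)+3bH+9b^2H^2/\delta\le c_1H^2. \qquad □$$

LEMMA 5: $D^*$ is finite. For each $\epsilon\in(0,1/2)$ there are $M,H,m,h$ and a table such that, with $B=m+H+\lceil6bH/\delta\rceil$,
$$\frac{EF_s}{B}\le\frac{D^*+5\epsilon}{1-\epsilon}.$$

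PROOF: Routing every job by $p$ and applying (4) gives $D^*\le EY_0<\infty$.

*Constants.* Put $c_2=2\sigma(D^*+1)+\sigma^2+1$. Choose $\theta>0$ so that $c_1\theta\le\epsilon$, and so that $E[Y_n1_{\mathcal B}]\le\epsilon$ for every $n$ and every event $\mathcal B$ of probability at most $\theta$. Choose an integer $R$ with $6c_2/(\delta^2R)\le\theta/4$, and put $\theta'=4^{-R-2}\theta$. Finally choose positive integers $M$ and $L$ with
$$P(Y_0>M)\le\theta',\qquad c_2/(\epsilon\delta L)\le\theta'.$$

By (2), for arbitrarily large $N$ there is a policy $\pi$ with backlog $M$ and $E\sum_{n\le N}W_n\le(D^*+\epsilon)N$. We first bound (7) for $s=1$, with $\pi$ in place of a table. Below, $o(1)$ refers to $N\to\infty$ with the constants above fixed.

Let $\Xi=2\sum_i\int V_i(t)\,dt$ for the $N$ jobs under $\pi$, and let $V^*=\sup_{i,t}V_i(t)$. Both $u_n$ and $V_{n,i}$ are determined by $\mathcal G_n$ and the seed. So Fact 2 and $A1$ give, for large $N$,
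$$E\Xi\le KM^2+2\sigma(D^*+\epsilon)N+\sigma^2N\le c_2N.$$
Since work drains at unit rate, $(V^*)^2\le\Xi$.

*Choice of $H$.* Let $H_k=2^k\lceil\sqrt N\rceil$ for $1\le k\le R$. Summing a geometric series gives
$$\sum_kH_k^2\,1\{V^*>\delta H_k/2\}\le6(V^*)^2/\delta^2 .$$
Taking expectations, we find that one of these levels, which we call $H$, satisfies
$$P(V^*>\delta H/2)\le\frac{\theta N}{4H^2}. \tag{8}$$
Also $N\le H^2\le4^{R+1}N$, so $\theta'\le\theta N/(4H^2)$.

If test (b) fails at a job $n\le N$, then $V_{n-H}>T_n-T_{n-H}\ge\delta H-Q_n$. Hence either the event in (8) occurs or $\max_{1\le n\le N}Q_n>\delta\sqrt N/2$. Since $Q_{k+1}\le Q_k+\delta$, the latter event forces $Q_k>\delta\sqrt N/4$ for at least $\sqrt N/4$ indices $k\in(-N,N]$. By Markov's inequality its probability is at most
$$8\sqrt N\,P(Q_0>\delta\sqrt N/4),$$
which is $o(1)$ because $Q_0$ is integrable.

*Choice of $m$.* Put $h=\sqrt{\epsilon\delta N}$ and $m_l=N-l\lfloor\epsilon N/L\rfloor$ for $1\le l\le L$. By the ergodic theorem, with probability $1-o(1)$ the times $T_{m_l+1}$ are more than $h$ apart. On that event, each $l$ with $V_{m_l+1}>h$ contributes at least $h^2$ to $\Xi$, over disjoint time intervals. Some $m=m_l\ge(1-\epsilon)N$ therefore satisfies
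$$P(V_{m+1}>h)\le\frac{c_2N}{Lh^2}+o(1)\le\theta'+o(1).$$

*The cost.* Condition 1 of $\mathcal E_1$ fails with probability at most $\theta'$. Condition 2 fails with probability $o(1)$, since $H\to\infty$. Adding the bounds, for large $N$,
$$P(\mathcal E_1^c)\le\frac{\theta N}{4H^2}+2\theta'+o(1)\le\frac{\theta N}{H^2}\le\theta .$$
The last term of (7) thus has mean at most $2\epsilon N$. Also $h^2/\delta=\epsilon N$, while $h$ and $B-m$ are $O(\sqrt N)$. For large $N$ this gives
$$EF_1\le(D^*+4\epsilon)N+O(\sqrt N)<(D^*+5\epsilon)N.$$

Fix such an $N$, and fix the seed of $\pi$ so that the strict inequality persists. The variable $F_1$ depends on the policy only through its first $m$ decisions. It is dominated by an integrable variable that does not depend on them, since $C_1\le m(M+\sum_{n\le m}\bar S_n)$. By Lemma 2, the inequality also holds for some table. Finally, $B\ge(1-\epsilon)N$. □

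PROOF OF THEOREM 1: Fix $\epsilon$ and the parameters given by Lemma 5. For each offset $\phi$, the averages of $F_{\phi+kB}$ over $k$ converge almost surely, and the mean of these $B$ limits is $EF_0$. So, almost surely, some offset has limit at most $EF_0$. Call the rule with that offset the *reference rule*.

*Regret.* Condition on the input, the variables $U_n$, the calibration choices and all earlier stages. The loss that each rule would incur in an epoch of stage $j$, starting from the actual state, is then a function of the earlier selections in that stage. So Fact 3 applies. By the Borel–Cantelli lemma, almost surely its conclusion holds in all large stages, for all available rules at once. After the losses are multiplied by $jr_j^2$, the regret in stage $j$ is
$$O\big(jr_j^2\sqrt{jr_j\log j}\big)=o(j^2).$$

*Loss of the reference rule.* By Lemma 3, all default jobs from some index $n_0$ on are safe, whichever rule is in use. Suppose the reference rule is used in an epoch of a large stage $j$. We claim that each of its blocks in the epoch is clean, provided it starts at least $H+6br_j/\delta$ jobs into the epoch.

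Let the block start at $s$, and consider the last steered job in $[n_0,s)$.

- If it lies in the same epoch, apply (5) from the next job, with $G=3H$. By the choice of $B$, the correction is zero from job $s-H$ on.
- If it lies in an earlier epoch, its rule had threshold at most $r_j$. Apply (5) with $G=3r_j$. The correction is again zero from job $s-H$ on.
- If there is no such job, apply (4) from $n_0$. The correction is zero when $j$ is large.

This proves the claim. The jobs of the epoch outside these blocks number $O(r_j)$, and each contributes at most $r_j^2$ to the sum in (3). By Lemma 4, that sum is at most the sum of $F_s$ over the blocks of the epoch, plus $O(r_j^3)$.

Let $\hat W_n$ be the minimum in (3) along the actual run. The calibration epoch adds at most $jr_j^2$ to the sum of $\hat W_n$ over stage $j$. All the error terms in stage $j$ are thus $o(j^2)$, and
$$\limsup_{j\to\infty}\frac1{N_j}\sum_{n\le N_j}\hat W_n\le\frac{EF_0}{B}. \tag{9}$$

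*Removing the caps.* Let job $n$ lie in a large stage $j$, and write $r=r_j$. Applying (5) after the last steered job in $[n_0,n)$, or (4) if there is none, gives $W_n\le Y_n+3br$. Hence
$$W_n-\min(W_n,r^2)\le Y_n1\{Y_n>r\}.$$

Next, $\min(W_n,r^2)-\hat W_n$ is at most $r^2$, and it vanishes unless $T_e-T_n<r^2$. Suppose it is positive and $n'=n+r^3$ lies in the same epoch. Then
$$Y_{n'}\ge Q_{n'}\ge\delta r^3-r^2\ge r^2,$$
so the difference is at most $Y_{n'}1\{Y_{n'}>r\}$. The last $r^3$ jobs of each epoch contribute at most $r^5$. Therefore
$$\sum_{n\in\text{stage }j}(W_n-\hat W_n)\le2\sum_{n\in\text{stage }j}Y_n1\{Y_n>r_j\}+(j+1)r_j^5 .$$

Since $Y_0$ is integrable and $r_j\to\infty$, the ergodic theorem shows that the sum of these bounds over the first $j$ stages is $o(N_j)$. So (9) holds with $W_n$ in place of $\hat W_n$. As $N_{j+1}/N_j\to1$, we obtain $\limsup_N\bar W_N\le(D^*+5\epsilon)/(1-\epsilon)$. Now let $\epsilon\to0$ along a sequence. □

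### A.2 Independent service times

Assume $A3$, which implies $A1$. If $\mu>\mu_c$, then $A2$ holds as well. To see this, choose $\delta>0$ so small that the number $c$ defined by
$$\frac1c=\frac1\mu+\frac{\delta}{\min_i\mu_i}+2\delta$$
exceeds $\mu_c$. The summand in $A2$ is the sum of $1/c-A_l$ and an i.i.d. term with finite variance and mean at most $-\delta$. The two corresponding suprema are integrable, by the definition of $\mu_c$ and by Fact 1.

LEMMA 6: For every policy and every $m$, $\liminf_N\bar W_N\ge J_m(0)/m$ almost surely.

PROOF: Let $g_s$ be the total delay that jobs $s,\dots,s+m-1$ would have if they were sent to the same processors in a system that is empty at $T_s$. Then
$$g_s\le\sum_{n=s}^{s+m-1}W_n,\qquad g_s\le m\sum_{n=s}^{s+m-1}\bar S_n. \tag{10}$$
For a table $\psi$ of horizon $m$, let $g_s(\psi)$ be its total delay on these jobs from an empty start. Define
$$v_s=\inf_\psi E[g_s(\psi)\mid A_k,\ k<s].$$
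The sequence $(v_s)$ is bounded, stationary and ergodic. Selecting, from the past arrivals, the first table that comes within $\epsilon$ of the infimum defines a policy. Hence $Ev_s\ge J_m(0)$.

Let $\mathcal H_s$ be generated by $\mathcal G_s$ and the seed. By $A3$, the conditional law of the future input given $\mathcal H_s$ is its conditional law given $(A_k)_{k<s}$.

Freeze the data in $\mathcal H_s$. Each of the $m$ jobs completes in the empty system no later than in the actual one. The actual observations can therefore be reconstructed from those of the empty system, so the $m$ decisions form a deterministic policy for that system. Lemma 2, applied under the regular conditional law, and dominated convergence give $E[g_s\mid\mathcal H_s]\ge v_s$.

The variable $g_s$ is $\mathcal H_{s+m}$-measurable and, by (10), has uniformly bounded second moment. Apply the martingale strong law along each residue class modulo $m$, and the ergodic theorem to $(v_s)$. This gives $\liminf_NN^{-1}\sum_{s\le N}g_s\ge J_m(0)$. The first inequality in (10) completes the proof. □

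LEMMA 7: Suppose $\mu>\mu_c$. For each $M$ and $\epsilon>0$ there is a constant $c_3$ such that, for all $N$,
$$J_N(M)\le J_N(0)+\epsilon N+c_3.$$

PROOF: Let $\pi$ be a policy for the empty start. We construct an informed policy for backlog $M$.

*The shadow system.* The new policy runs $\pi$ on a simulated *shadow* system, which starts empty and has the true arrival times. The service vector of shadow job $n$ is either *copied*, meaning equal to $S_n$, or a fresh independent draw from the same law. This choice is made before either vector is examined. By $A3$, the shadow service vectors are then i.i.d. So the shadow has the law of the system under $\pi$, and it is independent of the uniform choices $i_1,\dots,i_R$ made below.

*Attempts.* We shall fix integers $1=\alpha_1<\beta_1<\alpha_2<\dots<\beta_R<\alpha_{R+1}$. Choose $i_1,\dots,i_R$ independently and uniformly from $\{1,\dots,K\}$. Attempt $k$ begins with all processors *unlinked* and has two phases.

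1. Jobs $\alpha_k,\dots,\beta_k-1$ are all sent to processor $i_k$.
2. Jobs $\beta_k,\dots,\alpha_{k+1}-1$ are sent where the shadow sends them. A processor becomes *linked* as soon as one of the arrivals $\beta_k,\dots,\alpha_{k+1}$ finds it empty in the real system.

Jobs sent to a linked processor are copied, and all other shadow jobs use fresh draws. The real workload of a linked processor is at most its shadow workload. A copied job therefore completes in the real system no later than in the shadow, so the shadow can be simulated from the available observations.

The attempt succeeds if all processors are linked at arrival $\alpha_{k+1}$. The policy then follows the shadow forever, and no later job has a larger delay than its shadow. If all $R$ attempts fail, the policy routes all later jobs by $p$, and the shadow continues with fresh draws.

*Probability of failure.* Fix $\eta>0$. The quantity $\Gamma_n=M+\sum_{1\le l<n}\bar S_l$ bounds $V_n$. Given $\alpha_k$, choose $\beta_k$ so that $T_{\beta_k}-T_{\alpha_k}\ge\Gamma_{\alpha_k}$ with probability at least $1-\eta/R$. On this event, if attempt $k$ is made, all processors other than $i_k$ are linked at arrival $\beta_k$.

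Let $t=\alpha_{k+1}-\beta_k$. The shadow sends at most $p_it$ of the jobs $\beta_k,\dots,\alpha_{k+1}-1$ to some processor $i$. Let $i_k^*$ be the least such $i$. Suppose that attempt $k$ is made, that $i_k=i_k^*$, and that this processor is not linked during the attempt. It is then busy throughout the second phase. Since $p_i/\mu_i=1/\mu$,
$$T_{\alpha_{k+1}}-T_{\beta_k}\le\Gamma_{\beta_k}+\frac t\mu+\sum_{n=\beta_k}^{\alpha_{k+1}-1}1\{u_n=i_k\}\Big(S_{n,i_k}-\frac1{\mu_{i_k}}\Big).$$
The last sum has second moment at most $\sigma^2t$. The left side is asymptotic to $t/\lambda$, and $\lambda\le\mu_c<\mu$. We can therefore choose $t$, independently of $\pi$, so that this inequality has probability at most $\eta/R$.

The indices $i_k^*$ are functions of the shadow, and so are independent of $(i_1,\dots,i_R)$. Hence the event $\mathcal B$ that all attempts fail satisfies
$$P(\mathcal B)\le(1-1/K)^R+2\eta.$$
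Choose $R$ and $\eta$ so that this bound guarantees $E[Y_n1_{\mathcal B}]\le\epsilon$ for all $n$.

*Cost.* Put $\alpha=\alpha_{R+1}$. The jobs before $\alpha$ cost at most $\alpha\Gamma_\alpha$ in total. Off $\mathcal B$, later jobs cost no more than their shadows. On $\mathcal B$, by (4) and (6), they cost at most $\sum_{n\le N}Y_n+\Gamma_\alpha+\Gamma_\alpha^2/\delta$. The variable $\Gamma_\alpha$ has finite variance and does not depend on $\pi$ or $N$. Taking expectations, and then the infimum over $\pi$, proves the lemma. □

PROOF OF THEOREM 2: (a) Lemma 7 gives $D^*\le\sup_mJ_m(0)/m$. By Lemma 6, every policy has $\liminf_N\bar W_N\ge D^*$ almost surely. This applies to the scheme itself, and Theorem 1 supplies the matching upper bound and the finiteness of $D^*$.

(b) Consider any policy on jobs $1,\dots,N$, starting empty, and let $\Phi(t)=\sum_i\mu_iV_i(t)$. If $k\le n\le N$ and $T_n\le t$, then
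$$\Phi(t)\ge\sum_{l=k}^n\mu_{u_l}S_{l,u_l}-\mu(t-T_k).$$
Given the arrivals, each term of the sum has mean one. Maximizing over $k$ and $n$ gives $E[\Phi(t)\mid\text{arrivals}]\ge\mu V^\circ(t)$, where $V^\circ$ is the workload of a single server with the same arrivals and constant service time $1/\mu$.

Let $w_n$ be the waiting times at that server. Integrating over $t$ and applying Fact 2 to both sides gives
$$E\sum_{n\le N}W_n+\frac{N\mu\sigma^2}2\ge\sum_{n\le N}Ew_n.$$
Now $Ew_n$ increases to $Eq(\mu)=\infty$. Hence $J_N(0)/N\to\infty$, and Lemma 6 completes the proof. □

### A.3 The negative results

PROOF OF THEOREM 3: We hide an infinite word along a renewal process, a device used in prediction theory by Ryabko [21].

Mark the integers by a stationary renewal process whose gaps are distributed as a variable $G$ of finite mean. The *position* $a_n$ of job $n$ is its distance from the last mark at or before $n$. Set $A_n=2$ if $n+1$ is marked and $A_n=1$ otherwise. Thus $a_n$ is determined by $(A_k)_{k<n}$.

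Given a word $\omega\in\{1,2\}^{\mathbb N}$ and a number $z>1/2$, set $S_{n,i}=1/2$ if $a_n=0$ or $i=\omega_{a_n}$, and $S_{n,i}=z$ otherwise. For each $\omega$ this input is bounded, stationary and ergodic. An informed policy can give every job service time $1/2$, and it then clears any backlog within a bounded number of jobs. Hence $D^*=1/2$.

Now draw the letters of $\omega$ independently and uniformly, and condition on the arrivals and the seed of the given policy. A job whose positive position has not occurred among the earlier jobs $n\ge1$ has service time $1/2$ or $z$ with equal probability, independently of the earlier service times.

(a) Take $z=6$. Let $P(G=2^k)=2^{-5k/4}/100$ for $k\ge1$, and let $G=1$ otherwise. Then $EG<1.06$, so the fraction of unmarked jobs is below $0.06$. It follows that $ES_{n,i}<1\le EA_n$, and so $\lambda<\min(\mu_1,\mu_2)$.

Consider the first gap after job 1 whose length is at least $2^k$. The number of gaps before it exceeds $2^{1.4k}$ with probability at most $\exp(-2^{0.15k}/100)$. By the Borel–Cantelli lemma and the strong law, it almost surely begins at an index $O(2^{1.4k})$.

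For large $k$, every earlier gap that contains a job $n\ge1$ has length at most $r=2^{k-1}$. So the $r$ jobs at positions $r,\dots,2r-1$ of this gap all have new positions. They arrive one time unit apart, and their service times are independent with mean $13/4$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $k$, the first $l$ of these jobs bring at least $3l$ units of work for every $l\in[r/2,r]$. Measure time from the first of their arrivals. At any time in $[l-1,l)$ the two processors have done at most $2l$ units of this work, so at least $l/6$ of the jobs are present. Their total delay is therefore at least a constant times $4^k$.

Their indices are $O(2^{1.4k})$, so $\limsup_N\bar W_N=\infty$ almost surely. By Fubini's theorem this holds for some fixed $\omega$.

(b) Take $z=3/4$. Then no job ever waits, and $A2$ holds with $\delta=1/4$. The probability that jobs $1,\dots,N$ are all unmarked is $\nu_N=E(G-N)^+/EG$.

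Choose $n_1<n_2<\cdots$ so that $\epsilon_N\le4^{-k}$ for $N\ge n_k$, and let $P(G=2n_{k+1})$ be proportional to $2^{-k}/n_{k+1}$. Then $EG<\infty$. For $n_k\le N\le n_{k+1}$, the probability $\nu_N$ is at least a constant times $2^{-k}$. Hence $\nu_N/\epsilon_N\to\infty$.

Let $f_N(\omega)$ be the mean of $\bar W_N-1/2$ for the word $\omega$, given that jobs $1,\dots,N$ are unmarked. On that event all $N$ positions are new. So $f_N$ takes values in $[0,1/4]$ and has mean $1/8$ over $\omega$. By the reverse Fatou lemma, some $\omega$ has $f_N(\omega)\ge1/16$ for infinitely many $N$. Since every delay is at least $1/2$, all large such $N$ satisfy
$$E\bar W_N-D^*\ge\nu_N/16\ge\epsilon_N. \qquad □$$
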